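# How many replicates does mid-quantile regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mid-quantiles of a discrete distribution interpolate between consecutive points of its support. In a regression, these points may change with the covariates. We ask how many responses per design point are then needed to estimate a linear mid-quantile model if, as in ordinary quantile regression, the conditional distributions are not assumed to vary smoothly. We consider integer responses whose mid-quantile lies between two consecutive support points that are at most $D\ge2$ apart and have probabilities bounded away from zero. The answer is three, for every $D$ and every quantile level. With one or two replicates, no consistent estimator exists. With three replicates at each of $n$ design points, the minimax rate is exactly $n^{-1/(D+1)}$, and we construct an estimator that attains it. No fixed number of replicates gives a rate faster than $n^{-1/(\lfloor D/2\rfloor+2)}$. For root-$n$ estimation, a number of replicates of order $\log n$ is necessary and sufficient.

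## 1 Introduction

Quantile regression (QR) for continuous responses (Koenker and Bassett, 1978) needs only one response at each design point. Provided that the conditional quantile is linear and the conditional densities behave well near it, the coefficients can be estimated at the root-$n$ rate. In all other respects, the distributions may change arbitrarily from one design point to the next (Koenker, 2005, Chapter 4).

With discrete responses, some form of continuity is usually introduced. Machado and Santos Silva (2005) obtained it by jittering. Mid-quantiles (Parzen, 2004) obtain it by linear interpolation between the points of the support, and their sampling theory without covariates is due to Ma, Genton and Parzen (2011). Geraci and Farcomeni (2022) introduced mid-quantile regression. They first smooth the conditional distribution over the covariates, and then interpolate between the distinct response values of the whole sample. Merlo, Geraci and Petrella (2023) extended the approach to graphical models.

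The consistency proof of Geraci and Farcomeni assumes that every possible response has positive probability at every value of the covariates. Some of their examples, however, lie outside this setting. In their heteroscedastic models, the spacing of the conditional support grows with a covariate, so that each conditional mid-quantile interpolates between a different pair of values. Unequal supports also arise when some respondents report exact counts and others report multiples of five (Wang and Heitjan, 2008). The points between which one should interpolate are then unknown, and they form an incidental parameter in the sense of Neyman and Scott (1948). To our knowledge, the cost of not knowing them has not been studied.

The closest work comes from the literature on elicitation. Casalaina-Martin et al. (2017) asked how many observations a loss function must use in order to be minimized at a given functional. Their tools, namely convex hulls of product distributions and polynomials that vanish on level sets, are the starting point of our lower bounds. Frongillo et al. (2019) used such losses in regression. Neither paper considers mid-quantiles. The duality between two-point bounds and estimating functions is developed by Donoho and Liu (1991) and Polyanskiy and Wu (2019) for affine functionals on convex classes, a setting that does not include ours. Our estimator combines pairwise tests by the method of Birgé (2006). Rates whose exponent depends on a discrete measure of complexity are also known for finite mixtures (Heinrich and Kahn, 2018).

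In this paper, we show that three replicates per design point are necessary and sufficient for consistency. We find the exact minimax rate with three replicates, and the order of replication that restores the root-$n$ rate. The upper bound rests on a new score, in which two replicates propose a pair of support points and the third evaluates it. The matching lower bound rests on a chain of inequalities for cubic polynomials, with one link for each possible length of the gap.

Section 2 describes the model, the estimator and the theorems, whose proofs are in Appendix A. Section 3 works through two examples, and Section 4 discusses the scope of the results.

## 2 Methods

### 2.1 Mid-quantiles

Let $Y$ have distribution $F$ on the integers, with probability mass function $m$. Write
$$g(t,y)=I(y<t)+\tfrac12 I(y=t),$$
so that $G(t)=\mathrm E\,g(t,Y)$ is the mid-distribution function. Fix $p\in(0,1)$. If $a_0<b_0$ are consecutive points of the support of $F$ and $G(a_0)\le p\le G(b_0)$, the $p$th mid-quantile is
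$$H_F(p)=a_0+(b_0-a_0)\,\frac{p-G(a_0)}{G(b_0)-G(a_0)}. \tag{1}$$
For $a<b$ and $a\le t\le b$, define
$$\phi_{ab}(t,y)=\frac{b-t}{b-a}\,g(a,y)+\frac{t-a}{b-a}\,g(b,y)-p ,$$
which takes values in $[-p,1-p]$. Then $H_F(p)$ solves $\mathrm E\,\phi_{a_0b_0}(t,Y)=0$.

An arbitrarily small probability placed between $a_0$ and $b_0$ can change (1) by a fixed amount. We exclude this source of difficulty. For an integer $D\ge2$ and $0<c\le1/2$, let $\mathcal F$ be the class of distributions for which $a_0$ and $b_0$ in (1) exist and can be chosen with
$$b_0-a_0\le D,\qquad m(a_0)\ge c,\qquad m(b_0)\ge c .$$
The rest of the distribution is unrestricted, and its support may be infinite.

### 2.2 Conditional mid-quantiles

At each design point $x_i\in\mathbb R^q$, $i=1,\dots,n$, we observe $k$ responses $Y_{i1},\dots,Y_{ik}$ with distribution $F_i$. All responses are independent. The model is
$$F_i\in\mathcal F,\qquad H_{F_i}(p)=x_i^\top\beta,\qquad \|\beta\|\le R, \tag{2}$$
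where $R\ge1$. Thus Parzen's definition is applied to each conditional distribution with its own support, and no other relation among the $F_i$ is assumed.

We assume throughout that the first element of $x_i$ is one, that $\|x_i\|\le M$, and that the smallest eigenvalue of $n^{-1}\sum_i x_ix_i^\top$ is at least $\lambda>0$. The minimax risk is
$$\mathcal R(n,k)=\inf_{\hat\beta}\ \sup\ \mathrm E\|\hat\beta-\beta\|,$$
where the supremum is over all $\beta,F_1,\dots,F_n$ that satisfy (2). The letter $C$ denotes a constant that depends only on $p,D,c,q,M,\lambda$ and $R$, and may change from line to line.

### 2.3 Estimation

Let $k=3$. We call a pair of integers $(a,b)$ a *bracket* of $t$ if $a\le t\le b$ and $1\le b-a\le D$. For a resolution $h\in(0,1]$, put $\epsilon=c^3h/(8D)$ and define the score
$$S_i(t;h)=I\{(Y_{i1},Y_{i2})\text{ is a bracket of }t\}\;\epsilon^{\,Y_{i2}-Y_{i1}-1}\,\phi_{Y_{i1}Y_{i2}}(t,Y_{i3})+\epsilon^D\{g(t,Y_{i3})-p\}. \tag{3}$$
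The first two responses belong to the support, but they need not be consecutive in it. A pair that skips a support point is too long, and the weight in (3) discounts it by a factor $\epsilon$ for each extra unit of length. The last term supplies the correct sign when $t$ has no likely bracket.

We use the score to compare two candidate vectors $\gamma\ne\gamma'$ of norm at most $R$. Let $\eta=\sqrt{\lambda/2}$ and
$$A=\{i:|x_i^\top(\gamma-\gamma')|\ge\eta\|\gamma-\gamma'\|\},\qquad h=\frac{\eta\|\gamma-\gamma'\|}{4R}.$$
The intercept forces $\lambda\le1$, so $h\le1$. Define
$$T(\gamma,\gamma')=\sum_{i\in A}\operatorname{sgn}\{x_i^\top(\gamma-\gamma')\}\;S_i\!\left(\tfrac12x_i^\top(\gamma+\gamma');h\right). \tag{4}$$
Then $T(\gamma,\gamma')=-T(\gamma',\gamma)$, and a negative value of $T(\gamma,\gamma')$ is evidence for $\gamma$.

Let $\mathcal N$ be a maximal $\rho$-separated subset of the ball of radius $R$, with $\rho=n^{-1/(D+1)}$. Following Birgé (2006), we choose the candidate whose farthest successful rival is nearest:
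$$d(\gamma')=\max\{\|\gamma-\gamma'\|:\gamma\in\mathcal N\setminus\{\gamma'\},\ T(\gamma,\gamma')\le0\},\qquad \hat\beta=\arg\min_{\gamma'\in\mathcal N}d(\gamma'). \tag{5}$$
The maximum of the empty set is zero. Here and below, ties are broken by a fixed rule.

When $k$ is large, discounting is unnecessary. Let $(a,b)$ be a shortest bracket of $t$ whose endpoints both occur among the first $\lfloor k/2\rfloor$ responses at $x_i$, and set
$$S_i^*(t)=\sum_{j>\lfloor k/2\rfloor}\phi_{ab}(t,Y_{ij}).$$
If there is no such bracket, replace $\phi_{ab}$ by $g-p$. We write $\hat\beta^*$ for the estimator (5) computed with this score and with $\rho=(nk)^{-1/2}$.

### 2.4 Theoretical results

Let
$$\alpha=\frac{\min(p,1-p)}{8D+12},\qquad c_0=\frac{\alpha}{2D}.$$
We assume $c\le c_0$ in all the statements below. The upper bounds do not need this condition.

**Theorem 1.** *Let $k\le2$. There is $\tau>0$, not depending on $n$, with the following property. For every unit vector $e$ there are two priors on $(F_1,\dots,F_n)$, satisfying (2) with coefficients $\beta$ and $\beta+\tau e$ respectively, under which the data have the same distribution. Hence $\mathcal R(n,k)\ge\tau/2$. Moreover, for any infinite sequence of design points, no estimator is consistent for every sequence $F_1,F_2,\dots$ that satisfies (2).*

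**Theorem 2.** *With three replicates,*
$$C^{-1}n^{-1/(D+1)}\le\mathcal R(n,3)\le C\,n^{-1/(D+1)},$$
*and the upper bound is attained by $\hat\beta$.*

**Theorem 3.** *(i) For all $n$ and $k$,*
$$\mathcal R(n,k)\ge C^{-k}\,n^{-1/(\lfloor D/2\rfloor+2)}.$$
*(ii) If $n\ge2$ and $k\ge(6/c)\log n$, then*
$$C^{-1}(nk)^{-1/2}\le\mathcal R(n,k)\le C(nk)^{-1/2},$$
*and the upper bound is attained by $\hat\beta^*$.*

By part (i), a risk of order $n^{-1/2}$ requires $k$ to be at least of order $\log n$. By part (ii), this order suffices. When $D=2$, Theorems 2 and 3 give the exact rate $n^{-1/3}$ for every fixed $k\ge3$. The proofs show that each lower bound also holds for every single coefficient, and in particular for the slopes.

Under random sampling, replicates arise by chance, and Theorems 1 and 2 determine the sample size that is needed.

**Corollary 1.** *Let $x_1,\dots,x_n$ be distinct. Suppose that we observe $N$ independent copies of $(X,Y)$, where $X$ is uniform on $\{x_1,\dots,x_n\}$ and $Y$ has distribution $F_i$ given $X=x_i$. As $n\to\infty$, the minimax risk under (2) tends to zero if and only if $N/n^{2/3}\to\infty$.*

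## 3 Results

We illustrate the theorems with two examples, both computed exactly.

### 3.1 A response with four categories

Consider the distributions $P_j$ on $\{0,1,2,3\}$ with probabilities $(15-j,\ j,\ 3-j,\ 12+j)/30$. Their mid-medians are as follows.

| $j$ | Probabilities $\times30$ | $(a_0,b_0)$ | $H_{P_j}(0.5)$ |
|---|---|---|---|
| 0 | 15, 0, 3, 12 | (0, 2) | 5/3 |
| 1 | 14, 1, 2, 13 | (1, 2) | 4/3 |
| 2 | 13, 2, 1, 14 | (1, 2) | 5/3 |
| 3 | 12, 3, 0, 15 | (1, 3) | 4/3 |

The joint distribution of two replicates is quadratic in $j$, so its third difference vanishes:
$$\tfrac14P_0^{\otimes2}+\tfrac34P_2^{\otimes2}=\tfrac34P_1^{\otimes2}+\tfrac14P_3^{\otimes2}.$$
Duplicates therefore cannot distinguish a population in which every unit has mid-median $5/3$ from one in which every unit has mid-median $4/3$. Triplicates can. Given that the first two responses are 1 and 2, the third has distribution $P_2$ in the first population and $P_1$ in the second.

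The example also shows that pooling the supports changes the estimand. Suppose that controls follow $P_0$ and treated units follow $P_3$. The effect on the mid-median is $-1/3$. Interpolation over the pooled support $\{0,1,2,3\}$ gives the values 1 and 2 instead, and hence an effect of $+1$.

### 3.2 The heteroscedastic uniform model

Scenario 2a of Geraci and Farcomeni (2022) is $Y=1+2w+(w+1)U$, where $w\in\{0,\dots,5\}$ and $U$ is uniform on $\{1,\dots,10\}$. For $0.05\le p\le0.95$, definition (1) gives the linear model
$$H(p)=1+2w+(w+1)(10p+0.5),$$
in agreement with the true values reported in their Table 2. These distributions belong to $\mathcal F$ with $D=6$.

That design has only six covariate values, each replicated many times, so the conditional supports are easy to learn. If gaps of up to the same length occur across many design points, the best rate that can be guaranteed with three replicates is $n^{-1/7}$. No fixed number of replicates can improve it beyond $n^{-1/5}$.

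## 4 Discussion

Ordinary QR needs one response per design point. With unknown and unrelated supports, mid-quantile regression needs three for consistency and order $\log n$ for the root-$n$ rate. The difficulty is not caused by rare values within a conditional distribution, since every positive probability in our lower bounds is at least $c_0$.

The lower bounds do not contradict the consistency theorem of Geraci and Farcomeni (2022), which concerns a common support. Nor do they apply if one decides in advance to interpolate on a fixed grid. As Section 3.1 shows, that decision defines a different parameter, which may have the opposite sign.

We have considered integer responses and the identity link. Our estimators use the constants $D,c,\lambda$ and $R$, and they are designed to attain the optimal rates rather than for routine use. For fixed $k\ge4$ and $D\ge3$, we have not determined the exact rate. Theorems 2 and 3 place its exponent between $1/(D+1)$ and $1/(\lfloor D/2\rfloor+2)$.

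## Appendix A: Supplementary theoretical results

### A.1 Auxiliary results for the upper bounds

Fix $F\in\mathcal F$, and write $\theta=H_F(p)$ and $\kappa=c/(2D)$. Let $0<h\le1$ and $t\ge\theta+h$. The case $t\le\theta-h$ follows by replacing $(Y,t,p)$ with $(-Y,-t,1-p)$ and exchanging the first two replicates, which changes the sign of $\phi$, of $g-p$ and of (3).

Consider the brackets $(a,b)$ of $t$ whose endpoints are in the support of $F$. We call such a bracket *good* if $(a,b)=(a_0,b_0)$ or $a\ge b_0$, and *bad* otherwise. A bad bracket has $a\le a_0$ and, since $b\ge t>a_0$, it has $b\ge b_0$. It is therefore strictly longer than a good bracket, namely $(a_0,b_0)$ if $t\le b_0$ and $(b_0,b)$ if $t>b_0$.

**Lemma 1.** *Every good bracket satisfies $\mathrm E\,\phi_{ab}(t,Y)\ge\kappa h$. If $t>b_0$, then $G(t)-p\ge c/2\ge\kappa h$.*

*Proof.* For $s>b_0$ we have $G(s)\ge G(b_0)+c/2\ge p+c/2$. This proves the second claim, and also the first when $a>b_0$.

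The chord of $G$ over $[a_0,b_0]$ has slope at least $c/D=2\kappa$ and equals $p$ at $\theta$. This settles the bracket $(a_0,b_0)$. If $a=b_0$, the chord over $[b_0,b]$ has slope at least $\kappa$, so that
$$\mathrm E\,\phi_{ab}(t,Y)\ge2\kappa(b_0-\theta)+\kappa(t-b_0)\ge\kappa h.\qquad\square$$

**Lemma 2.** *Let $S$ be the score (3), computed from three independent draws from $F$. Then $\mathrm E\,e^{-\epsilon S}\le\exp(-c\,\epsilon^{D+1}/4)$.*

*Proof.* Give the bracket $(a,b)$ the weight $\epsilon^{b-a-1}m(a)m(b)$. Let $W$ and $W'$ be the total weights of the good and the bad brackets. Put $U=\epsilon c^{-2}W$, so that $\kappa hW=4U$ by the definition of $\epsilon$.

If $t\le b_0$, then $W\ge c^2\epsilon^{b_0-a_0-1}$. Both $W'$ and $\epsilon^D$ are at most $\epsilon^{b_0-a_0}$, which is at most $U$. Lemma 1 gives
$$\mathrm E\,S\ge4U-W'-\epsilon^D\ge U+\epsilon^D.$$

If $t>b_0$, the bad brackets with right endpoint $b$ have total weight at most $\epsilon^{b-b_0}m(b)$. This is at most $\epsilon/c$ times the weight of the good bracket $(b_0,b)$. Hence $W'\le U$, and Lemma 1 gives $\mathrm E\,S\ge3U+c\,\epsilon^D/2$.

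Since $c\le1/2$, we have $4\epsilon W\le U\le W$. In both cases, therefore,
$$\mathrm E\,S\ge4\epsilon W+\tfrac c2\epsilon^D,\qquad \mathrm E\,S^2\le2(W+W')+2\epsilon^{2D}\le4W+2\epsilon^{2D}.$$
Now $|\epsilon S|\le2\epsilon\le c/4$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. The terms in $W$ cancel, and
$$\mathrm E\,e^{-\epsilon S}\le1-\tfrac c2\epsilon^{D+1}+2\epsilon^{2D+2}\le1-\tfrac c4\epsilon^{D+1}.\qquad\square$$

Let $\gamma_0\in\mathcal N$ satisfy $\|\gamma_0-\beta\|\le\rho$. We call $\gamma\in\mathcal N$ *distant* if $\|\gamma-\gamma_0\|\ge4M\rho/\eta$.

**Lemma 3.** *(i) If $\gamma$ is distant, the set $A$ in $T(\gamma,\gamma_0)$ has at least $n\lambda/(2M^2)$ elements, and every $i\in A$ satisfies*
$$\operatorname{sgn}\{x_i^\top(\gamma-\gamma_0)\}\,\{\tfrac12x_i^\top(\gamma+\gamma_0)-x_i^\top\beta\}\ge h .$$
*(ii) If $\Pr\{T(\gamma,\gamma_0)\le0\}\le\exp\{-\|\gamma-\gamma_0\|^2/(C\rho^2)\}$ for every distant $\gamma$, then the estimator (5) has risk at most $C\rho$.*

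*Proof.* The assumptions on the design give $\lambda\le\eta^2+M^2|A|/n$, which is the bound on $|A|$. The left-hand side of the display is at least
$$\tfrac12\eta\|\gamma-\gamma_0\|-M\rho\ge\tfrac14\eta\|\gamma-\gamma_0\|\ge h.$$

For (ii), the antisymmetry of $T$ implies $\|\hat\beta-\gamma_0\|\le\max\{d(\hat\beta),d(\gamma_0)\}=d(\gamma_0)$. By comparing volumes, at most $(2j+3)^q$ points of $\mathcal N$ lie within $(j+1)\rho$ of $\gamma_0$. Thus
$$\mathrm E\,d(\gamma_0)\le\frac{4M\rho}{\eta}+\rho\sum_{j\ge1}(j+1)(2j+3)^qe^{-j^2/C}\le C\rho.\qquad\square$$

### A.2 Auxiliary results for the lower bounds

For $w=(v,z_{-D},\dots,z_D)$, define a vector $m_w$ indexed by $\{-D-1,\dots,D+1\}$. Set $m_w(y)=\alpha z_y$ for $|y|\le D$, and
$$m_w(-D-1)=p-\alpha\Big(v+\frac{z_0}2+\sum_{y<0}z_y\Big),\qquad m_w(D+1)=1-p+\alpha\Big(v-\frac{z_0}2-\sum_{y>0}z_y\Big).$$
This vector is affine in $w$, and its elements sum to one. We call $w$ *admissible* if $|v|\le4$ and each $z_y$ is zero or lies in $[1/(2D),4]$. In that case $m_w$ is a probability mass function, its positive values are at least $c_0$, and $G(0)=p-\alpha v$.

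We use three constructions, each made of several *families*. In a family, some coordinates are fixed, which defines an affine space $E$. One further coordinate, the *pivot*, is determined by a target value $t$. The remaining coordinates, denoted by $\xi$, each range freely over $[1/D,2]$. We write $w_t(\xi)$ for the resulting point.

**Construction I.** Here $t_0=1/2$, and $z_y=0$ for $y\notin\{-1,0,1,2\}$.

- Family 1 has no other fixed coordinate, and its pivot is $v=t(z_0+z_1)/2$.
- Family 2 fixes $z_1=0$, and its pivot is $v=t(z_0+z_2)/4$.
- Family 3 fixes $z_0=0$, and its pivot is $v=\{(1+t)z_1-(1-t)z_{-1}\}/4$.

**Construction II.** Here $t_0=1/2$, $z_0=1$, and $z_y=0$ for $y<0$.

- Family $j$, for $1\le j\le D$, fixes $z_1=\dots=z_{j-1}=0$, and its pivot is $v=t(1+z_j)/(2j)$.

**Construction III.** Here $t_0=0$ and $J=\lfloor D/2\rfloor$.

- Family 0 has no fixed coordinate. Its pivot is $v=t(z_0+z_1)/2$ if $t\ge0$, and $v=t(z_0+z_{-1})/2$ if $t<0$.
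- Family $j$, for $1\le j\le J$, fixes $v=0$ and $z_y=0$ for $|y|<j$. Its pivot is $z_{-j}=z_j(j+t)/(j-t)$.

Let $t=t_0+\delta$ with $|\delta|\le1/4$. Each pivot equation is the equation $\mathrm E\,\phi_{a_0b_0}(t,Y)=0$. The pair $(a_0,b_0)$ is $(0,1)$, $(0,2)$ or $(-1,1)$ in Construction I, $(0,j)$ in Construction II, and $(0,1)$, $(-1,0)$ or $(-j,j)$ in Construction III. Every $w_t(\xi)$ is admissible, so it defines a member of $\mathcal F$ with mid-quantile $t$. Also, $\|w_t(\xi)-w_{t_0}(\xi)\|\le C|\delta|$.

For each family, let $K$ be the set of points $w_{t_0}(\xi)$, and let $V$ be its affine hull, which is a hyperplane of $E$. Fix a ball $B$ whose interior contains all admissible points. For a polynomial $f$ and an affine space $Z$, write $\|f\|_Z=\sup_{Z\cap B}|f|$.

We need two classical inequalities for polynomials of degree at most $k$. If $|f|\le1$ on a Euclidean ball of radius $r$, then $\|\nabla f\|\le k^2/r$ on that ball (Kellogg, 1928). If $f$ is univariate and $|f|\le1$ on $[-1,1]$, then $|f(u)|\le(2|u|)^k$ for $|u|\ge1$ (Chebyshev). Applying the latter to one coordinate of $\xi$ at a time gives
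$$\|f\|_V\le C^k\sup_K|f|. \tag{A.1}$$

For a given construction, let $\mathcal C_t$ be the convex hull of the vectors $m_{w_t(\xi)}^{\otimes k}$, taken over all its families and all $\xi$. This set is compact. Its elements are joint distributions of $k$ replicates under priors that have mid-quantile $t$ with probability one. Let $\Delta$ be the Euclidean distance between $\mathcal C_{t_0}$ and $\mathcal C_t$.

**Lemma 4.** *If $\Delta>0$, there is a polynomial $\Psi$ of degree at most $k$, with $\sup_B|\Psi|\le C^k$, such that in every family*
$$\Psi(w_{t_0}(\xi))\le0,\qquad \Psi(w_t(\xi))\ge\Delta\qquad\text{for all }\xi, \tag{A.2}$$
*and*
$$\|\Psi\|_V\le C^k|\delta|\,\|\Psi\|_E,\qquad \Delta\le C^k|\delta|\,\|\Psi\|_E. \tag{A.3}$$

*Proof.* Let $P\in\mathcal C_{t_0}$ and $P'\in\mathcal C_t$ be at distance $\Delta$, and set $\Psi(w)=(P'-P)^\top(m_w^{\otimes k}-P)/\Delta$. Convexity gives (A.2), and $|\Psi(w)|\le\|m_w\|^k+1$.

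By (A.2), both $|\Psi(w_{t_0}(\xi))|$ and $\Delta$ are at most $\Psi(w_t(\xi))-\Psi(w_{t_0}(\xi))$. Kellogg's inequality on $E\cap B$ bounds this difference by $Ck^2|\delta|\|\Psi\|_E$. Together with (A.1), this gives (A.3). $\square$

**Lemma 5.** *Suppose that, in Construction II or III, $\Delta\le C^k|\delta|^L$ for all $|\delta|\le1/C$, where $2\le L\le D$. Then $\mathcal R(n,k)\ge C^{-k}n^{-1/(L+1)}$.*

*Proof.* Let $\delta\ne0$, and take $P\in\mathcal C_{t_0}$ and $P'\in\mathcal C_t$ at distance $\Delta$. Fix $\xi$ in the first family of the construction, whose support contains those of the other families. With $\omega=|\delta|^{L-1}$, put
$$Q=(1-\omega)P+\omega\,m_{w_{t_0}(\xi)}^{\otimes k}\in\mathcal C_{t_0},\qquad Q'=(1-\omega)P'+\omega\,m_{w_t(\xi)}^{\otimes k}\in\mathcal C_t .$$
Then $\|Q-Q'\|\le\Delta+Ck\omega|\delta|\le C^k|\delta|^L$. The two distributions have the same support, and $Q\ge\omega c_0^k$ on it. Hence
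$$\chi^2(Q',Q)\le \frac{\|Q-Q'\|^2}{\omega c_0^k}\le C^k|\delta|^{L+1}.$$
For $\delta=0$, take $Q'=Q$.

Let $\beta=(t_0,0,\dots,0)^\top$ and $\beta'=\beta+\tau e$, where $e$ is any unit vector and $\tau>0$ is small. Apply the above independently at each $x_i$, with $\delta=\tau x_i^\top e$. We obtain two priors that satisfy (2) with coefficients $\beta$ and $\beta'$. The $\chi^2$ divergence between the resulting distributions of the data is at most $\exp\{nC^k(M\tau)^{L+1}\}-1$.

Take $\tau=C_1^{-k}n^{-1/(L+1)}$, with a constant $C_1$ large enough for this divergence to be at most one. The total variation distance is then at most $1/2$. The triangle inequality gives
$$\mathrm E|e^\top(\hat\beta-\beta)|+\mathrm E'|e^\top(\hat\beta-\beta')|\ge\tau/2$$
for every estimator, where the expectations are taken under the two priors. $\square$

### A.3 Proof of Theorem 1

Use Construction I with $k=2$, and index $E$ and $V$ by the family. The hyperplanes $V_1,V_2,V_3$ are the zero sets, in $E_1,E_2,E_3$ respectively, of
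$$\ell_1=v-\frac{z_0+z_1}4,\qquad \ell_2=v-\frac{z_0+z_2}8,\qquad \ell_3=v-\frac{3z_1-z_{-1}}8 .$$

Suppose that a polynomial $f$ of degree at most two on $E_1$ vanishes on all three. Then $f=\ell_1\ell$ with $\ell$ affine. As $\ell_1$ is not identically zero on $V_2$ or on $V_3$, the factor $\ell$ vanishes on both. Thus $\ell$ is a linear combination of $z_1$ and $\ell_2$, and also of $z_0$ and $\ell_3$. These four forms are linearly independent, so $f=0$.

It follows that $\sum_{j=1}^3\|f\|_{V_j}$ is a norm on this finite-dimensional space of polynomials. If $\Delta>0$, the equivalence of norms and (A.3) give $\|\Psi\|_{E_1}\le C|\delta|\|\Psi\|_{E_1}$. For small $|\delta|$ this forces $\Psi=0$ on $E_1$, contrary to (A.2). Hence $\mathcal C_{1/2}$ and $\mathcal C_{1/2+\delta}$ intersect for all $|\delta|\le\delta_0$, for some constant $\delta_0\in(0,1/4]$.

Take $\beta=(1/2,0,\dots,0)^\top$ and $\tau=\delta_0/M$. At each $x_i$, choose a point of the intersection for $\delta=\tau x_i^\top e$. Its two representations as a mixture are two priors for $F_i$ that give the same distribution to a pair of responses, and therefore to a single response. Their products over $i$ are the required priors, and the triangle inequality gives $\mathcal R(n,k)\ge\tau/2$.

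The products can also be formed along an infinite design. An estimator that is consistent for every sequence $(F_i)$ would, by dominated convergence, converge in probability to both $\beta$ and $\beta+\tau e$ under the same distribution. This is impossible. $\square$

### A.4 Proof of Theorem 2

*Upper bound.* Let $\gamma$ be distant. By Lemma 3(i), Lemma 2 or its reflected version applies to every term of $T(\gamma,\gamma_0)$, with the same $\epsilon$. This $\epsilon$ is a constant multiple of $\|\gamma-\gamma_0\|$. Independence and Markov's inequality give
$$\Pr\{T(\gamma,\gamma_0)\le0\}\le\exp(-|A|c\,\epsilon^{D+1}/4)\le\exp(-n\|\gamma-\gamma_0\|^{D+1}/C).$$
Since $n=\rho^{-(D+1)}$ and $\|\gamma-\gamma_0\|\ge\rho$, Lemma 3(ii) applies.

*Lower bound.* Use Construction II with $k=3$. By Lemma 5, it suffices to prove that $\Delta\le C|\delta|^D$ for small $|\delta|$. Assume $\Delta>0$, take $\Psi$ from Lemma 4, and write $N_j=\|\Psi\|_{E_j}$. Since $E_1\supset\dots\supset E_D$, we have $C\ge N_1\ge\dots\ge N_D$.

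Put $v_j=1/(4j)$ and $\ell_j=v-v_j(1+z_j)$. Then
$$V_j=E_j\cap\{\ell_j=0\},\qquad V_i\cap E_j=E_j\cap\{v=v_i\}\quad\text{for }i<j.$$
In family $j$, the points $w_t(\xi)$ and $w_{1/2}(\xi)$ differ only in $v$, by $\delta(1+z_j)/(2j)$. Let $\sigma=\operatorname{sgn}\delta$. By (A.3), and by a Taylor expansion in (A.2),
$$\|\Psi\|_{V_j}\le C|\delta|N_j,\qquad \sigma\,\partial_v\Psi\ge-C|\delta|N_j\ \text{ on }K_j. \tag{A.4}$$

Fix $j$ with $2\le j\le D-1$. For a polynomial $f$ of degree at most three on $E_j$, define
$$\Gamma(f)=\|f\|_{V_{j-1}\cap E_j}+\|f\|_{V_j}+\|f\|_{V_{j+1}}+\sup_{K_j\cup K_{j+1}}\max(-\partial_vf,0).$$
We claim that $\Gamma(f)=0$ implies $f=0$.

First, on $E_{j+1}$ such an $f$ vanishes on three distinct hyperplanes, so that
$$f=\nu\,(v-v_{j-1})(v-v_j)\,\ell_{j+1}\quad\text{on }E_{j+1}$$
for a constant $\nu$. On $K_{j+1}$ we then have $\partial_vf=\nu(v-v_{j-1})(v-v_j)\ge0$. But the product $(v-v_{j-1})(v-v_j)$ changes sign on $K_{j+1}$ at $z_{j+1}=1/j$, which is interior to $[1/D,2]$. Therefore $\nu=0$, and $f$ vanishes on $E_{j+1}=E_j\cap\{z_j=0\}$.

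Second, $f$ now vanishes on three distinct hyperplanes of $E_j$, so that
$$f=\nu'\,z_j\,(v-v_{j-1})\,\ell_j\quad\text{on }E_j.$$
On $K_j$ we have $\partial_vf=\nu'z_j(v-v_{j-1})\ge0$. The factor $v-v_{j-1}$ changes sign at $z_j=1/(j-1)$, which is again interior. Therefore $\nu'=0$, and the claim follows.

The function $\Gamma$ is continuous and positively homogeneous. By the claim and the compactness of the unit sphere, $\|f\|_{E_j}\le C\,\Gamma(f)$. Taking $f=\sigma\Psi$ and using (A.4), we obtain
$$N_j\le C|\delta|N_{j-1},\qquad 2\le j\le D-1.$$
Thus $N_{D-1}\le C|\delta|^{D-2}$, which also holds trivially when $D=2$. By (A.4), $\|\Psi\|_{V_{D-1}}\le C|\delta|^{D-1}$.

Finally, in family $D$ choose
$$z_D=\frac{D}{2t(D-1)}-1 ,$$
so that $v=v_{D-1}$. This value of $z_D$ equals $1/(D-1)$ at $t=1/2$, and it lies in $[1/D,2]$ for small $|\delta|$. Let $w$ and $w'$ be the points obtained for $t=1/2$ and $t=1/2+\delta$. Both belong to $V_{D-1}$, and $\|w-w'\|\le C|\delta|$. By (A.2) and Kellogg's inequality on $V_{D-1}\cap B$,
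$$\Delta\le\Psi(w')-\Psi(w)\le C|\delta|\,\|\Psi\|_{V_{D-1}}\le C|\delta|^D.\qquad\square$$

### A.5 Proof of Theorem 3

(i) In Construction III, $V_0=\{v=0\}$ and $V_j=E_j\cap\{z_{-j}=z_j\}$ for $j\ge1$. Hence $E_{j+1}\subset V_j$ for $0\le j<J$. If $\Delta>0$, the first inequality in (A.3) gives
$$\|\Psi\|_{E_{j+1}}\le C^k|\delta|\,\|\Psi\|_{E_j},\qquad 0\le j<J.$$
The second inequality, applied to family $J$, then gives $\Delta\le C^k|\delta|^{J+1}$. The result follows from Lemma 5 with $L=J+1$.

(ii) Let $\Omega$ be the event that, for every $i$, the points $a_0$ and $b_0$ of $F_i$ both occur among the first $\lfloor k/2\rfloor$ responses. The assumption on $k$ gives $n^{3/2}\le e^{ck/4}$, so that
$$\Pr(\Omega^c)\le2n\,e^{-c(k-1)/2}\le C(nk)^{-1/2}.$$
Condition on these first responses, and suppose that $\Omega$ occurs. If $t\ge x_i^\top\beta+h$, a shortest observed bracket of $t$ is good, because every bad one is longer than an observed good one. If there is no observed bracket, then $t>b_0$. By Lemma 1, each summand of $S_i^*(t)$ has conditional mean at least $\kappa h$. The reflected statement holds for $t\le x_i^\top\beta-h$.

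For distant $\gamma$, the statistic $T(\gamma,\gamma_0)$ is therefore a sum of at least $|A|k/2$ conditionally independent terms. Each has mean at least $\kappa h$ and a range of length at most one. Hoeffding's inequality bounds the conditional probability that $T(\gamma,\gamma_0)\le0$ by
$$\exp(-|A|k\kappa^2h^2)\le\exp(-nk\|\gamma-\gamma_0\|^2/C).$$
By Lemma 3(ii), the conditional risk on $\Omega$ is at most $C(nk)^{-1/2}$. Outside $\Omega$, the loss is at most $2R$. This proves the upper bound.

For the lower bound, fix $\xi$ in family 0 of Construction III. For a single response, $\chi^2(m_{w_\delta(\xi)},m_{w_0(\xi)})\le C\delta^2$. The two-point argument of Lemma 5, applied to the $nk$ responses with $\tau=(Cnk)^{-1/2}$, completes the proof. $\square$

### A.6 Proof of Corollary 1

Suppose that $N/n^{2/3}\to\infty$. By discarding observations, we may assume that $N=o(n)$. Draw an independent Poisson variable $N'$ with mean $N/2$. With probability tending to one, $N'\le N$, so we may work with a sample of size $N'$.

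The counts at the design points are then independent Poisson variables. The number $n'$ of points with at least three responses is binomial, with mean asymptotic to $N^3/(48n^2)\to\infty$. Given $n'$, these points form a simple random sample of the design. By Chebyshev's inequality, they satisfy the eigenvalue condition with $\lambda/2$ in place of $\lambda$, with probability tending to one. Theorem 2 applies conditionally, and the risk tends to zero because the loss is bounded.

Conversely, suppose that $N\le an^{2/3}$ along a subsequence, for some $a>0$. Adding observations cannot increase the minimax risk, so take $N=\lceil an^{2/3}\rceil$. A sample whose size is Poisson with mean $2N$ has at least $N$ observations with probability tending to one. It contains no design point three or more times with probability at least
$$\{1-(2N/n)^3/6\}^n\to\exp(-4a^3/3).$$
Hence, with probability bounded away from zero, no design point occurs more than twice among $N$ observations. Given any such covariates, the two priors of Theorem 1 give the same distribution to the responses. The risk is therefore bounded away from zero. $\square$
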